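\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,a4wide,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cI}{\mathcal I}
\newcommand{\sn}{\mathsf n}
\newcommand{\sN}{\mathsf N}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Nonlinear Stochastic Gradient Descent and Black-box Noise:\\ A Direct-sum Theorem and Minimax Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
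We determine the oracle complexity of smooth non-convex optimization while treating the assumption on the gradient noise as a black box. Let $\sn(\eps)$ be the number of samples needed to estimate one vector to accuracy $\eps$ under a given noise model. For every model with simple closure properties, finding an $\eps$-stationary point takes $(L\Delta/\eps^2)\,\sn(\eps)$ stochastic gradients, up to poly-logarithmic factors in the count and the accuracy. Consequently, mini-batch nonlinear SGD is minimax optimal in this sense among all randomized algorithms, with a normalized location estimator as its nonlinearity. The result holds in every dimension above a poly-logarithmic threshold. It rests on a direct-sum theorem that embeds $\Omega(L\Delta/\eps^2)$ independent estimation problems in one smooth cost. We also obtain bounds that are tight up to constants for noise that is only nearly symmetric. If symmetric noise with a bounded moment of order $\alpha\le\min\{p,2\}$ is perturbed by zero-mean noise with a bounded moment of order $p>1$, the complexity is of order $\eps^{-4-p(2-\alpha)/(\alpha(p-1))}$. For mixtures with a non-symmetric component of weight $\lambda$, the smallest neighbourhood of stationarity reachable with sub-exponentially many queries has dimension-free radius of order $\lambda$.
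\end{abstract}

\section{Introduction}

A basic task in stochastic optimization is to find a nearly stationary point of a smooth cost from noisy gradients. Given $f:\R^d\to\R$ with $L$-Lipschitz gradient and initial optimality gap at most $\Delta$, the goal is to
\begin{equation}\label{eq:problem}
\text{find } x\in\R^d \text{ such that } \|\nabla f(x)\|\le\eps,
\end{equation}
using an oracle that answers a query $x$ with $\nabla f(x)+z$. The cost of solving \eqref{eq:problem} depends on what is assumed about the noise $z$. Under the condition
\begin{equation}\label{eq:BM}
\E z=0,\qquad \E\|z\|^p\le\sigma^p,\qquad p\in(1,2],\tag{BM}
\end{equation}
it is of order $\eps^{-(3p-2)/(p-1)}$, and clipping attains it \citep{zhang,arjevani}.

\citet{source} placed clipping, sign, normalization and quantization in one framework, in which the nonlinearity is a black box. They showed that symmetry of the noise can replace moment conditions, that a small non-symmetric component leads to a neighbourhood of stationarity, and that clipping is not always the best choice. Their work raises three questions. Which nonlinearity is best for a given noise model? Can an algorithm outside the framework do better? How much of the benefit of symmetry survives when it is only approximate?

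These are questions about lower bounds, and the lower bounds known to us are proved one noise model at a time. The standard construction uses an oracle that usually erases the informative part of the gradient. This cannot work for symmetric noise, since a response that occurs with probability above $1/2$ must then be the true gradient. We give a construction that does not depend on the noise model. It turns a hard estimation problem into a hard instance of \eqref{eq:problem}, multiplying its cost by $L\Delta/\eps^2$.

\begin{table}[ht]
\centering\small
\caption{Oracle complexity of \eqref{eq:problem} for fixed $L,\Delta,\sigma$. The noise may depend on the query unless marked i.i.d. In the last row, poly-logarithmic factors are hidden both outside and inside $\sn(\cdot)$.}
\label{tab:comp}
\begin{tabular}{lll}
\toprule
Noise & Work & Complexity\\
\midrule
bounded variance & \citet{arjevani} & $\Theta(\eps^{-4})$\\
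\eqref{eq:BM} & \citet{zhang} & $\Theta(\eps^{-(3p-2)/(p-1)})$\\
symmetric, i.i.d. & \citet{source} & $\widetilde O(\eps^{-8})$\\
symmetric & \citet{symm} & $\widetilde O(\eps^{-4})$\\
\eqref{eq:BM}, i.i.d.\ with a density & \citet{symm} & $\widetilde O(\eps^{-(6p-4)/(p-1)})$\\
\midrule
perturbed symmetric & Corollary \ref{cor:pert} & $\Theta(\eps^{-4-p(2-\alpha)/(\alpha(p-1))})$\\
\eqref{eq:BM}, i.i.d. & Corollary \ref{cor:pert} & $\Theta(\eps^{-4}+\eps^{-p/(p-1)})$\\
mixture, $\eps\ge C\lambda\sigma$ & Corollary \ref{cor:mix} & $\Theta(d\eps^{-4})$\\
any model in Assumption \ref{as:noise} & Theorems \ref{thm:upper}, \ref{thm:univ} & $\widetilde\Theta(\eps^{-2}\,\sn(\eps))$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Literature Review.} Matching the nonlinearity to the noise goes back to \citet{huber} and \citet{polyak}, whose criterion is the asymptotic variance at a fixed solution. For symmetric noise, \citet{jakovetic} analyse general nonlinearities on strongly convex costs, and \citet{source,symm} give high-probability bounds for non-convex costs. \citet{he} gives upper bounds for clipping under a near-symmetry condition different from ours. Using a robust estimator inside gradient descent is a known device, e.g., \citet{prasad}, and our upper bound is of this kind. Our contribution is the converse.

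Reductions from estimation to \emph{convex} optimization are classical \citep{nemirovski,agarwal}, and embed a single estimation problem. For non-convex costs, \citet{drori} prove lower bounds for SGD itself. The works closest to ours are \citet{carmon}, for exact gradients, and \citet{arjevani}, for bounded variance. From them we take the idea of a chain whose links are hidden by random directions. Their costs use a new direction for each link, so the dimension is polynomial in $1/\eps$. Low-dimensional problems with exact oracles are studied by \citet{vavasis}, \citet{bubeck} and \citet{hollender}, and two recent preprints establish the optimality of gradient descent in fixed dimension \citep{gd7,gdfixed}. For exact gradients those results need a smaller dimension than ours. We do not use them. Table \ref{tab:comp} summarizes the comparison for noisy gradients.

\paragraph{Contributions.}
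\begin{enumerate}
\item We prove a direct-sum theorem. If a hidden vector cannot be guessed within $n$ noisy observations, then \eqref{eq:problem} requires $\Omega(nL\Delta/\eps^2)$ queries. The constants are absolute, the noise is arbitrary, and only poly-logarithmically many dimensions are added.
\item We deduce that mini-batch nonlinear SGD is minimax optimal, up to poly-logarithmic factors, for every noise model satisfying Assumption \ref{as:noise}. The argument does not require knowing the optimal rate.
\item We find the complexity, up to constants, for perturbed symmetric noise and for the mixtures of \citet{source}. For perturbed symmetric noise, the cost of asymmetry is paid once if the noise is i.i.d., and $L\Delta/\eps^2$ times if it depends on the query.
\end{enumerate}

\paragraph{Paper Organization.} Section \ref{sec:frame} describes the method and the noise models, Section \ref{sec:main} states the results, and Section \ref{sec:concl} concludes. All proofs are in the Appendix.

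\paragraph{Notation.} We write $\|\cdot\|$ for the Euclidean and operator norms. A matrix $A$ is a \emph{contraction} if $\|A\|\le1$. A random vector $z$ is \emph{symmetric} if $-z$ has the same law. Positive constants $c,C$ may change between occurrences and are absolute unless stated otherwise, and $\asymp$ denotes equality up to such constants. Throughout, $\tau\triangleq L\Delta/\eps^2$.

\section{Proposed Framework}\label{sec:frame}

A \emph{noise model} is a non-empty set $\cP$ of probability laws on $\R^d$. A \emph{$\cP$-oracle} is a measurable assignment $x\mapsto P_x\in\cP$, unknown to the algorithm. It answers the query $x$ with $\nabla f(x)+z$, for a fresh $z\sim P_x$.

Let $\sn(\eps)$ be the least $n\ge1$ for which there is a possibly randomized estimator $\widehat h$ with
\begin{equation}\label{eq:est}
\Prob\big(\|\widehat h(h+z_1,\dots,h+z_n)-h\|\le\eps\big)\ge 5/6
\end{equation}
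for all $h\in\R^d$ and $P\in\cP$, where the $z_i\sim P$ are independent. If there is none, $\sn(\eps)=\infty$. An estimator defines a bounded nonlinearity $\Psi=\widehat h/\|\widehat h\|$ on mini-batches, with $0/0=0$. The resulting method is Algorithm \ref{alg}.

\begin{algorithm}[ht]
\caption{Mini-batch Nonlinear SGD}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $n=\sn(\eps/2)$, the corresponding nonlinearity $\Psi$, and $x^{(1)}=0$;
\FOR{$j=1,\dots,\lceil14\tau\rceil$}
\STATE Query the oracle $n$ times at $x^{(j)}$, receiving $g_1,\dots,g_n$;
\STATE $x^{(j+1)}\leftarrow x^{(j)}-\frac{\eps}{2L}\Psi(g_1,\dots,g_n)$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

Our general optimality result uses the following assumption on the noise model.

\begin{assump}\label{as:noise}
The model $\cP$ is of one of two types.
\begin{enumerate}
\item \emph{Joint.} $\cP$ is weakly compact, and there is $K\ge2$ with the following property. If $z,z'$ are independent with laws in $\cP$ and $A\in\R^{d\times d}$ is a contraction, then the laws of $Az$ and $(z+z')/K$ are in $\cP$.
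\item \emph{Component-wise.} There is a weakly compact set $\cQ$ of laws on $\R$, closed under multiplication of the variable by numbers in $[-1,1]$, such that every law in $\cP$ has its coordinate marginals in $\cQ$, and $\cP$ contains all products of $d$ laws from $\cQ$.
\end{enumerate}
\end{assump}

Such a model is tight, so we can fix a finite $\sigma_{\cP}$ with $P(\|z\|>\sigma_{\cP})\le1/12$ for all $P\in\cP$. Examples include:
\begin{enumerate}
\item \emph{Moment conditions:} \eqref{eq:BM}, and its variants that bound the $p$-th moment of every one-dimensional projection or of every coordinate.
\item \emph{Light tails:} zero-mean noise with a given bounded, sub-Gaussian or sub-Weibull norm.
\item \emph{Symmetry:} symmetric noise with $\E\|z\|^\alpha\le\sigma^\alpha$, for any $\alpha>0$.
\item \emph{Bias:} the first two examples with $\|\E z\|\le b$ in place of $\E z=0$, or $|\E z_i|\le b$ in the coordinate variant.
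\item \emph{Coordinate mixtures:} each marginal is $(1-\lambda)Q_1+\lambda Q_2$ with $Q_1$ symmetric, and its tail lies below a fixed, arbitrarily slowly vanishing function.
\end{enumerate}

\section{Theoretical Guarantees}\label{sec:main}

\subsection{Preliminaries}

\begin{assump}\label{as:cost}
The cost $f:\R^d\to\R$ has $L$-Lipschitz gradient, and $f(0)-\inf f\le\Delta$.
\end{assump}

An \emph{algorithm} chooses each query as a measurable function of a random seed and the earlier responses, with no limit on memory or computation. It \emph{succeeds} if one of its queries solves \eqref{eq:problem}. This is the best-iterate criterion of \citet{source}. Our lower bounds also cover algorithms that must output a solution, since the output can be counted as a query. Let $\sN(\eps)$ be the least number of queries with which some algorithm succeeds with probability at least $2/3$, for every $f$ satisfying Assumption \ref{as:cost} and every $\cP$-oracle.

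\begin{definition}
A \emph{location game} of dimension $k$ and radius $\delta$ consists of a random instance $\omega$, a secret $h=h(\omega)\in\R^k$ with $\|h\|\le\delta$, and noise laws $P_{\omega,A}$ on $\R^d$, indexed measurably by $\omega$ and by contractions $A\in\R^{d\times k}$. In each round the player announces a guess in $\R^k$, chooses $a\in\R^d$ and $A$, and observes $a+Ah+z$ for a fresh $z\sim P_{\omega,A}$. A guess is \emph{correct} if it is within $\delta/2$ of $h$. The game is \emph{$n$-hard} if, for every randomized strategy, the first $n$ guesses contain a correct one with probability at most $1/2$.
\end{definition}

The next lemma is a convenient test of hardness. Here $h^{(i)}$ is $h$ with the sign of its $i$-th coordinate reversed.

\begin{lemma}\label{lm:kl}
Let $k\ge12$ and let $\omega=h$ be uniform on $\{\pm\delta/\sqrt k\}^k$. Denote by $W_h$ the law of one observation, and suppose that $\sum_{i=1}^k\mathrm{KL}(W_h\,\|\,W_{h^{(i)}})\le I$ for all $h,a,A$. Then the game is $n$-hard for every $n\le\min\{1+k/(8I),\,e^{k/8}\}$.
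\end{lemma}

\subsection{Main Results}

We begin with the upper bound, which holds for every noise model with $\sn(\eps/2)<\infty$.

\begin{theorem}\label{thm:upper}
Let Assumption \ref{as:cost} hold. For every $\cP$-oracle and $\beta\in(0,1)$, one of $\lceil\log_2(1/\beta)\rceil$ independent runs of Algorithm \ref{alg} succeeds with probability at least $1-\beta$. In particular, $\sN(\eps)\le2\lceil14\tau\rceil\,\sn(\eps/2)$.
\end{theorem}

The lower bounds use a cost that contains $T=2^\ell$ secrets and shows them one at a time. Number the leaves of a complete binary tree of height $\ell$ from left to right, and attach a secret $h_j\in\R^k$ to leaf $j$. For $j<T$, let \emph{node $j$} be the internal node whose left subtree ends with leaf $j$. Let $\ell(j)\in\{1,\dots,\ell\}$ be its height, and attach to it a unit vector $u_j\in\R^q$, its \emph{key}. An \emph{address} $w=(w_1,\dots,w_\ell)\in(\R^q)^\ell$ \emph{opens} node $j$ if
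\begin{equation}\label{eq:open}
p_j(w)\triangleq\ip{u_j}{w_{\ell(j)}}-\tfrac12\sqrt{1+\|w_{\ell(j)}\|^2}\ \ge\ 0 .
\end{equation}
Let $J(w)$ be the leaf reached from the root by going right exactly at the nodes that $w$ opens. Let $\cI_j$ denote the secrets and keys of index at most $j$.

\begin{lemma}\label{lm:cost}
For all keys and all secrets with $\|h_j\|\le1$, there is a smooth function $F$ of $x=(y,w)\in\R^k\times\R^{q\ell}$ with the following properties, where $J(x)\triangleq J(w)$.
\begin{enumerate}
\item $\nabla F$ is $C$-Lipschitz, and $F(0)-\inf F\le CT$.
\item If $\|\nabla F(x)\|\le1/32$, then $J(x)=T$ and $\|y-h_T\|\le1/2$.
\item If $J(x)=j$, then $\nabla F(x)=a_j(x)+A_j(x)h_j+r_j(x)$. The maps $a_j,A_j$ are determined by $\cI_{j-1}$, and $\|A_j(x)\|\le C$. The map $r_j$ is determined by $\cI_j$, and it vanishes when $\|y-h_j\|>1/2$.
\end{enumerate}
If $\|h_j\|_\infty\le1/\sqrt k$ for all $j$, there is also such a function of $x=(y,w,v_1,\dots,v_k)\in\R^k\times(\R^{q\ell})^{k+1}$, with $J(x)\triangleq\max\{J(w),J(\sqrt kv_1),\dots,J(\sqrt kv_k)\}$, for which $A_j(x)$ has at most one non-zero entry per row and at most $1+q\ell$ per column.
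\end{lemma}

Property 3 is what makes the noise a black box. Until the current secret has been guessed, the gradient is a known affine function of it, so each query is one round of a location game.

\begin{theorem}[Direct sum]\label{thm:sum}
There is an absolute constant $C_0$ such that the following holds. Let $\tau\ge C_0$, $t\ge1$ and $s=\lceil C_0\log^2(t+\tau+d)\rceil$. Consider a location game of dimension $k$ and radius $\delta=C_0\eps$, with noise laws in $\cP$, that satisfies one of two conditions.
\begin{enumerate}
\item The game is $n$-hard, and $d\ge k+s$.
\item The game is $n$-hard for players whose matrices have at most one non-zero entry per row and $s$ per column, $\|h\|_\infty\le\delta/\sqrt k$, and $d\ge2ks$.
\end{enumerate}
If $t\le n\tau/C_0$, then for every algorithm making $t$ queries there are a cost satisfying Assumption \ref{as:cost} and a $\cP$-oracle for which it succeeds with probability at most $1/2$.
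\end{theorem}

Guessing can be much easier than estimation, because the player has many attempts. Assumption \ref{as:noise} lets us close this gap by combining independent instances.

\begin{theorem}\label{thm:univ}
Let Assumption \ref{as:noise} hold, let $t\ge\sN(\eps)$ be an integer, and put $\Lambda=\log(t+\tau+d+\sigma_{\cP}/\eps)$. There is a constant $C$, depending only on $K$ for joint models and absolute for component-wise ones, such that if $\tau\ge C$ and $d\ge C\Lambda^3$, then
\[
t\ \ge\ \frac{1}{C\Lambda^4}\cdot\frac{L\Delta}{\eps^2}\cdot\sn(\Lambda^C\eps).
\]
\end{theorem}

\begin{corollary}\label{cor:opt}
Under the conditions of Theorem \ref{thm:univ}, nonlinear SGD reaches accuracy $\Lambda^{C'}\eps$ within the same budget of $t$ queries, with probability at least $3/4$. Here $C'$ depends only on $C$.
\end{corollary}

\begin{remark}
Thus momentum, adaptive step-sizes and any other use of the history improve the worst-case accuracy by at most a poly-logarithmic factor. For component-wise models, the estimator built in the proof acts on each coordinate separately. A component-wise estimator followed by normalization is therefore optimal for all such models.
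\end{remark}

\begin{remark}
The nonlinearity acts on a mini-batch, whereas that of \citet{source} acts on one gradient, and we make no claim about the cost of evaluating it. The oracle returns no function values and cannot reuse a sample at two points, so the setting of variance reduction is not covered.
\end{remark}

\subsection{Beyond Symmetric Noise}

For specific models, Theorem \ref{thm:sum} and Lemma \ref{lm:kl} give bounds without logarithmic losses. In this subsection we assume
\begin{equation}\label{eq:regime}
\eps\le c\sigma,\qquad\tau\ge C,\qquad d\ge C\log^2(\tau+\sigma/\eps).
\end{equation}
In the first result, all constants, including those in \eqref{eq:regime}, may depend on $\alpha$ and $p$.

\begin{corollary}\label{cor:pert}
Let $p\in(1,\infty]$ and $0<\alpha\le\min\{p,2\}$. Let $\cP$ consist of the laws of $z=z_{\rm s}+z_{\rm a}$, where $z_{\rm s}$ is symmetric with $\E\|z_{\rm s}\|^\alpha\le\sigma^\alpha$, and $z_{\rm a}$ has mean zero and $L^p$ norm at most $\sigma$. The two parts may be dependent. Put $\gamma=2+\frac{p}{p-1}\cdot\frac{2-\alpha}{\alpha}$, reading $\frac p{p-1}=1$ for $p=\infty$.
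\begin{enumerate}
\item We have $\sN(\eps)\asymp\frac{L\Delta}{\eps^2}\left(\frac\sigma\eps\right)^\gamma$.
\item If the unknown law $P_x$ does not depend on $x$, the complexity is of order $\frac{L\Delta\sigma^2}{\eps^4}+\left(\frac\sigma\eps\right)^\gamma$.
\end{enumerate}
\end{corollary}

\begin{remark}
For $\alpha=p\le2$ the model is \eqref{eq:BM}, up to a factor of two in $\sigma$, and Part 1 recovers the exponents of \citet{zhang} and \citet{arjevani}. For $p=\infty$ the complexity is of order $\eps^{-3-2/\alpha}$, while exact symmetry gives $\eps^{-4}$ for every $\alpha$. Hence the tail-independent exponent offered by symmetry does not survive even a \emph{bounded, zero-mean} perturbation.
\end{remark}

We next consider the mixtures of \citet{source}, without any assumption on densities or moments.

\begin{corollary}\label{cor:mix}
Let $\lambda\le1/10$. Let $\cP$ consist of the laws $(1-\lambda)P_1+\lambda P_2$, where $P_2$ is arbitrary and $P_1$ is symmetric with $P_1(|\ip vz|\le\sigma)\ge1/2$ for every unit vector $v$.
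\begin{enumerate}
\item If $\eps\ge C\lambda\sigma$, then $\sN(\eps)\asymp dL\Delta\sigma^2/\eps^4$.
\item If $\eps\le\lambda\sigma/2$, then $\sN(\eps)\ge\frac23e^{3d/8}$.
\end{enumerate}
Both lower bounds hold for i.i.d.\ noise.
\end{corollary}

\begin{remark}
In the examples of \citet{source}, both the admissible $\lambda$ and the neighbourhood depend on $d$. Corollary \ref{cor:mix} shows that, in units of $\sigma$, this dependence is unnecessary, while a factor $d$ in the number of queries is necessary. The estimator used is a version of Tukey's median, whose dimension-free bias is well known \citep{chen}.
\end{remark}

\section{Conclusion}\label{sec:concl}

For a broad class of noise models, finding an $\eps$-stationary point is as hard as solving $L\Delta/\eps^2$ separate location problems. Mini-batch nonlinear SGD is therefore minimax optimal up to poly-logarithmic factors, and choosing its nonlinearity is a problem of estimation. We leave open whether these factors can be removed in general, and for which models a batch size of one suffices.

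\appendix

\section{Introduction}

Section \ref{app:facts} lists the standard results that we use. Section \ref{app:proofs} contains the proofs.

\section{Useful Facts}\label{app:facts}

\begin{fact}\label{f:cube}
Let $u$ be uniform on $\{\pm q^{-1/2}\}^q$. For every unit $v$ and $r\ge0$, Hoeffding's inequality gives $\Prob(\ip uv\ge r)\le e^{-qr^2/2}$. Since $\|y-u\|\le1/2$ implies $\ip u{y/\|y\|}\ge\sqrt3/2$, we also have $\Prob(\|y-u\|\le1/2)\le e^{-3q/8}$ for every $y$.
\end{fact}

\begin{fact}[\citealp{gross}]\label{f:lsi}
For $h$ uniform on a $k$-dimensional sign cube and any real function $g$,
\[
\E[g^2\log g^2]-\E g^2\log\E g^2\le\frac12\sum_{i=1}^k\E\big(g(h)-g(h^{(i)})\big)^2 .
\]
\end{fact}

\begin{fact}[\citealp{sion}]\label{f:sion}
Let $X,Y$ be convex subsets of topological vector spaces, with $X$ compact. If $g(x,y)$ is continuous and concave in $x$, and continuous and convex in $y$, then $\max_x\inf_yg=\inf_y\max_xg$.
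\end{fact}

\begin{fact}[{\citealp[Section 8.3]{vershynin}}]\label{f:vc}
For $n$ independent samples from any law on $\R^d$, the largest difference between the empirical and true probabilities of a halfspace has expectation at most $C\sqrt{d/n}$.
\end{fact}

\section{Missing Proofs}\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:upper}}

Let $h=\nabla f(x^{(j)})$ and suppose that $\|h\|>\eps$. If $\|\widehat h-h\|\le\eps/2$, then $\ip\Psi h\ge\frac{\sqrt3}2\|h\|$. In all cases $\ip\Psi h\ge-\|h\|$. By \eqref{eq:est}, the conditional expectation of $\ip\Psi h$ is at least $0.55\eps$. By smoothness, the conditional expected decrease of $f$ is at least
\[
0.55\,\frac{\eps^2}{2L}-\frac{\eps^2}{8L}\ge\frac{\eps^2}{7L}.
\]
Let $E_j$ be the event that none of the first $j$ iterates solves \eqref{eq:problem}. Summing the decreases up to the first solution gives $\sum_j\Prob(E_j)\le7\tau$. The events are decreasing, so $\Prob(E_{\lceil14\tau\rceil})\le1/2$. Independence of the runs completes the proof. \qed

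\subsection{Proof of Theorem \ref{thm:sum}}

We first prove Lemma \ref{lm:cost}. The construction runs two copies of a smaller cost on the same variables, one after the other. An auxiliary parameter $\kappa$ rewards completion of a copy, and this reward starts a slow switch to the next copy.

\begin{proof}[Proof of Lemma \ref{lm:cost}]
\emph{Step 1: construction.} Fix a smooth non-decreasing $S:\R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $M=4+8\|S'\|_\infty\ge12$ and
\[
\eta(y)=1-S(4\|y\|-1),\qquad\phi(y)=\big(1-S(\|y\|/M-1)\big)\,y .
\]
Thus $\eta(y)=1$ for $\|y\|\le1/4$ and $\eta(y)=0$ for $\|y\|\ge1/2$. We use only the following properties of $\phi$, valid for every secret $h$:
\begin{equation}\label{eq:phi}
\|\phi\|\le2M,\quad\|D\phi\|\le M/4,\quad\|\nabla^2\ip h\phi\|\le C,\quad\|D\phi(y)^\top h-h\|\le\tfrac12\|y-h\| .
\end{equation}
In the last inequality, the left side is zero for $\|y\|\le M$, and is otherwise at most $M/4+1\le(M-1)/2$.

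Put $R_\ell=2^{3\ell/4}$, $D_0=4M+5$ and $D_{\ell+1}=2D_\ell+2R_\ell+1$. The increments of $D_\ell/2^\ell$ are summable, so $D_\ell\le C2^\ell$. Define the non-decreasing functions
\[
b(p)=\int_{-\infty}^pS(r+3)S(2-r)\,dr,\quad V_\ell(p)=\int_{-\infty}^pS(r)S(2R_\ell+1-r)\,dr,\quad\chi_\ell(p)=S\Big(\frac p{R_\ell}-1\Big).
\]
They have the following properties.
\begin{itemize}
\item $0\le b\le5$, and $b'=1$ on $[-2,1]$.
\item $0\le V_\ell\le2R_\ell+1$, $V_\ell=0$ on $(-\infty,0]$, and $V_\ell'=1$ on $[1,2R_\ell]$.
\item $\chi_\ell=0$ on $(-\infty,R_\ell]$, and $\chi_\ell=1$ on $[2R_\ell,\infty)$.
\end{itemize}

To a subtree of height $\ell$ we attach a function $H(x,\kappa)$ of $x=(y,w_1,\dots,w_\ell)$ and $\kappa\in[0,5]$. For a leaf with secret $h$, set
\[
H(y,\kappa)=-2M-\ip h{\phi(y)}-\kappa\,\eta(y-h).
\]
Consider a subtree of height $\ell+1$ with root key $u$, whose left and right subtrees have functions $H^-$ and $H^+$. In Steps 1--3, write $w$ for the new block $w_{\ell+1}$, and put $\rho=\sqrt{1+\|w\|^2}$ and $p=\ip uw-\rho/2$. Set
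\begin{equation}\label{eq:rec}
H(x,w,\kappa)=\big(1-\chi_\ell(p)\big)H^-\big(x,b(p)\big)+\chi_\ell(p)\big(H^+(x,\kappa)-D_\ell\big)-V_\ell(p).
\end{equation}
By induction, at height $\ell$ the function $H$ is affine in $\kappa$ and
\begin{equation}\label{eq:range}
-D_\ell\le H\le0,\qquad-1\le\partial_\kappa H\le0 .
\end{equation}
Finally, let $U(x)=\frac12\|y\|^2+\frac14\sum_i\big(\sqrt{1+\|w_i\|^2}-1\big)$, and define $F=U+H(\cdot,0)$ for the whole tree. By \eqref{eq:range}, $F(0)-\inf F\le D_\ell\le CT$.

\emph{Step 2: stationary points.} We claim that at every height and for every $\kappa\in[0,5]$,
\begin{equation}\label{eq:inv}
\big\|\nabla\big(U+H(\cdot,\kappa)\big)(x)\big\|\le1/8\quad\Longrightarrow\quad\partial_\kappa H(x,\kappa)=-1 .
\end{equation}
At a leaf the gradient is $(y-h)+(h-D\phi(y)^\top h)-\kappa\nabla\eta(y-h)$. The last term, with its sign, is a non-negative multiple of $y-h$. By \eqref{eq:phi}, the norm is at least $\|y-h\|/2$. Hence $\|y-h\|\le1/4$ and $\partial_\kappa H=-\eta(y-h)=-1$.

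For the inductive step, put $e=w/\rho$, so that $\nabla p=u-e/2$. The gradient in the new block is
\[
g=\tfrac14e-\mu\,(u-e/2),\qquad\mu=-(1-\chi_\ell)\,b'\,\partial_\kappa H^-+\chi_\ell'\,(H^--H^++D_\ell)+V_\ell' .
\]
By \eqref{eq:range}, each of the three terms of $\mu$ is non-negative. Suppose that the full gradient has norm at most $1/8$.

If $p\le-2$, then $|p|\le3\rho/2$ gives $\rho\ge4/3$, so $\|e\|^2=1-\rho^{-2}>1/4$. Moreover, $\ip{u-e/2}e=p/\rho+1/(2\rho^2)<0$. Thus $\ip ge\ge\|e\|^2/4$ and $\|g\|>1/8$, a contradiction.

If $-2\le p\le1$, then $\chi_\ell=0$, and the gradient in $x$ is that of $U+H^-(\cdot,b(p))$. The induction hypothesis gives $\partial_\kappa H^-=-1$, so $\mu\ge1$. If $1\le p\le2R_\ell$, then $\mu\ge V_\ell'=1$. In both cases $\ip gu\le1/4-\mu/2\le-1/4$, again a contradiction.

Therefore $p>2R_\ell$ and $\chi_\ell=1$. The gradient in $x$ is that of $U+H^+(\cdot,\kappa)$, so $\partial_\kappa H=\partial_\kappa H^+=-1$. This proves \eqref{eq:inv}.

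\emph{Step 3: smoothness.} We have $\|\nabla p\|\le3/2$, $\|\nabla^2p\|\le1/(2\rho)$ and $\mu\le2+CD_\ell/R_\ell\le C2^{\ell/4}$. Let $G_\ell$ be the supremum of the norm of the gradient of $H$ at height $\ell$, taken in all variables including $\kappa$. Then \eqref{eq:rec} gives $G_{\ell+1}\le G_\ell+C2^{\ell/4}$, so $G_\ell\le C2^{\ell/4}$.

Let dots denote derivatives along a line. We show that at height $\ell$
\begin{equation}\label{eq:hess}
|\ddot H|\le M_\ell\,(4\|\dot x\|^2+\dot\kappa^2),
\end{equation}
with $\sup_\ell M_\ell\le C$. At a leaf this holds for any large enough constant $M_0$. For the inductive step, put $X=H^-(x,b(p))$ and $Y=H^+(x,\kappa)-D_\ell$. Then
\[
\ddot H=(1-\chi_\ell)\ddot X+\chi_\ell\ddot Y-\ddot V_\ell+2\dot\chi_\ell(\dot Y-\dot X)+\ddot\chi_\ell(Y-X).
\]
We have $|\dot b|\le\frac32\|\dot w\|$, $|\ddot b|+|\ddot V_\ell|\le C\|\dot w\|^2$ and $|\partial_\kappa H^-|\le1$. So the first three terms have total absolute value at most
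\[
M_\ell\big(4\|\dot x\|^2+\tfrac94\|\dot w\|^2+\dot\kappa^2\big)+C_*\|\dot w\|^2,
\]
with $C_*$ independent of $\ell$ and $M_0$. Where the derivatives of $\chi_\ell$ do not vanish, we have $\rho\ge2p\ge2R_\ell$. Hence
\begin{equation}\label{eq:chi}
|\dot\chi_\ell|\le C\|\dot w\|/R_\ell,\qquad|\ddot\chi_\ell|\le C\|\dot w\|^2/R_\ell^2 .
\end{equation}
The last two terms are therefore at most $C(G_\ell/R_\ell+D_\ell/R_\ell^2)\le C2^{-\ell/2}$ times $\|\dot x\|^2+\|\dot w\|^2+\dot\kappa^2$. If $M_0\ge C_*$, then \eqref{eq:hess} holds at height $\ell+1$ with $M_{\ell+1}=M_\ell+C2^{-\ell/2}$. These increments are summable and $\|\nabla^2U\|\le1$, which proves Property 1.

\emph{Step 4: what a query reveals.} Now let $w$ denote the whole address. If $J(w)=j$, then in a neighbourhood of $(y,w)$,
\begin{equation}\label{eq:local}
H=B_j(y,w)-\theta_j(w)\ip{h_j}{\phi(y)}-\theta_j(w)\,\kappa_j\,\eta(y-h_j).
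\end{equation}
Here $\kappa_j=b(p_j(w))$, except that $\kappa_j=\kappa$ for the last leaf. The function $\theta_j$ is the product of the factors $\chi$ at the nodes where the path to leaf $j$ goes right. Both $\theta_j$ and $B_j$ are determined by $\cI_{j-1}$ and do not depend on $\kappa$.

This follows by induction on the height. If the root is not opened, then $\chi_\ell=V_\ell=0$ nearby, so $H=H^-(x,b(p))$. The root key then enters only through $\kappa_j$, and only if $j$ is the last leaf on the left, in which case the root is node $j$. If the root is opened, then everything in \eqref{eq:rec} except $H^+$ is determined by $\cI_{j-1}$, and we substitute \eqref{eq:local} for $H^+$.

By \eqref{eq:local}, $\partial_\kappa H\ne0$ forces $j=T$ and $\|y-h_T\|\le1/2$. With \eqref{eq:inv}, this gives Property 2, even with $1/8$ in place of $1/32$. Differentiating \eqref{eq:local} gives Property 3 with $A_j=-D(\theta_j\phi)^\top$. Its norm is bounded by \eqref{eq:phi} and $\|\nabla\theta_j\|\le\sum_\ell C/R_\ell\le C$.

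\emph{Step 5: the sparse version.} Suppose that $\|h_j\|_\infty\le1/\sqrt k$. Let $\phi_1$ be the map $\phi$ in dimension one, and redefine $\phi(y)_i=\phi_1(\sqrt ky_i)/\sqrt k$. Applying \eqref{eq:phi} in each coordinate shows that it still holds, so Steps 1--4 apply. Unrolling \eqref{eq:rec}, the terms $-\ip{h_j}{\phi(y)}$ contribute
\[
-\frac1k\sum_{i=1}^k\phi_1(\sqrt ky_i)\,m_i(w)
\]
to $F$. Here $m_i$ equals $\sqrt k\,h_{j,i}$ at leaf $j$ and obeys the recursion $m_i=(1-\chi_\ell)m_i^-+\chi_\ell m_i^+$. Thus $|m_i|\le1$. By \eqref{eq:chi}, each level adds at most $C/R_\ell$ to the bound on its gradient, and hence also to the bound on its Hessian. Both are therefore bounded by $C$.

We give each coordinate its own copy of the address. Put $\xi_i=v_i-w/\sqrt k$ and, for a constant $\nu$, define
\[
\widetilde F=F(y,w)+E(y,w,\xi)+\frac\nu2\|\xi\|^2,\qquad E=\frac1k\sum_{i=1}^k\phi_1(\sqrt ky_i)\big[m_i(w)-m_i(w+\sqrt k\xi_i)\big].
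\]
Each summand is a function of $(\sqrt ky_i,w,\sqrt k\xi_i)$ with bounded value, gradient and Hessian. The mean squared norm of these arguments is $\|(y,w,\xi)\|^2$, so $|E|$, $\|\nabla E\|$ and $\|\nabla^2E\|$ are at most $C$. The linear change of variables between $(y,w,\xi)$ and $(y,w,v)$ and its inverse have norm at most $2$. This gives Property 1.

If $\|\nabla\widetilde F\|\le1/32$, then the gradient in the variables $(y,w,\xi)$ has norm at most $1/16$. Its $\xi$-part gives $\|\xi\|\le C/\nu$. Since $E(y,w,0)\equiv0$, we get $\|\nabla_{y,w}E\|\le C\|\xi\|\le1/16$ for $\nu$ large enough. Hence $\|\nabla F(y,w)\|\le1/8$, and Step 4 gives Property 2.

Finally, suppose that $J(x)=j$. The descent of each of the $k+1$ addresses never goes right at a node of index at least $j$, so it can be computed from $\cI_{j-1}$. Near an address that reaches a leaf before $j$, the function $m_i$ is determined by $\cI_{j-1}$. Near one that reaches leaf $j$, the same is true of $m_i-\sqrt k\theta_jh_{j,i}$, by the induction in Step 4. Adding $E$ replaces $m_i(w)$ by $m_i(\sqrt kv_i)$. So, apart from the $\eta$-term in \eqref{eq:local}, $h_j$ enters $\widetilde F$ only through the terms
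\[
-k^{-1/2}\phi_1(\sqrt ky_i)\,\theta_j(\sqrt kv_i)\,h_{j,i},\qquad\text{for those $i$ with }J(\sqrt kv_i)=j .
\]
Column $i$ of $A_j$ thus has norm at most $C$ and is supported on the $1+q\ell$ coordinates of $(y_i,v_i)$. These supports are disjoint, which gives Property 3 and the sparsity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sum}]
\emph{The instance.} Let $C\ge1$ be the constant of Lemma \ref{lm:cost}. Let $T=2^\ell$ be the largest power of two not exceeding $\tau/(32C)^2$, and put $q=\lceil32\log(t+\tau+d)\rceil$. For $C_0$ large, we have $T\ge16\tau/C_0\ge16$ and $1+q\ell\le s$. In particular, $t\le nT/4$.

Draw independent instances $\omega_1,\dots,\omega_T$ of the game, and put $h_j=h(\omega_j)/\delta$. Draw independent keys, uniform on $\{\pm q^{-1/2}\}^q$. Enlarge $\cI_j$ to include $\omega_1,\dots,\omega_j$. Take $F$ from Lemma \ref{lm:cost}, using the sparse version under the second condition. It has at most $d$ variables, and we let it be constant in the remaining ones. With $\bar x=Lx/(32C\eps)$, set
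\[
f(x)=\frac{C(32\eps)^2}L\,F(\bar x),\qquad\text{so that}\qquad\nabla f(x)=32\eps\,\nabla F(\bar x).
\]
Then $f$ satisfies Assumption \ref{as:cost}. The matrix $\bar A_j=(32/C_0)A_j(\bar x)$ is a contraction, and $32\eps A_jh_j=\bar A_jh(\omega_j)$. At $x$, the oracle uses the law $P_{\omega_j,\bar A_j}$ with $j=J(\bar x)$. For each realization of the instances and keys, this is a $\cP$-oracle. Below, $y$ denotes the first block of $\bar x$.

\emph{An ideal run.} Consider a modified interaction with a stage counter $j$, initially $1$. Given a query, compute the index $j'\le j$ in the same way as $J(\bar x)$, but treating all nodes of index at least $j$ as unopened. Respond with $32\eps(a_{j'}+A_{j'}h_{j'}+r_{j'})$ plus noise of law $P_{\omega_{j'},\bar A_{j'}}$. If $\|y-h_j\|\le1/2$, end stage $j$ and increase the counter. The run stops when stage $T$ ends.

By Property 3, the ideal run does not involve $u_i$ until after the query that ends stage $i$ has been chosen. By \eqref{eq:open} and Fact \ref{f:cube}, a fixed address opens node $i$ with probability at most $e^{-q/8}$. Call a query \emph{premature} if one of its addresses opens a node whose index is at least the current stage. The probability of a premature query is at most
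\[
tT(k+1)e^{-q/8}\le1/\tau .
\]
Before the first premature query, $j'=J(\bar x)$, so the real and ideal runs can be coupled to agree. If there is no premature query, Property 2 shows that the algorithm cannot succeed before the query that ends stage $T$.

\emph{Each stage is a game.} Condition on $\cI_{j-1}$ and on the ideal run up to the start of stage $j$. The instance $\omega_j$ still has its original law. A player of the game with instance $\omega_j$ can simulate this stage as follows. For each query she guesses $\delta y$. If $j'<j$, she generates the response from $\cI_{j-1}$. If $j'=j$, she plays $a=32\eps a_j(\bar x)$ and $A=\bar A_j$, and passes her observation to the algorithm. These matrices are sparse under the second condition. Since $r_j=0$ at incorrect guesses, the simulation is exact until her first correct guess, which ends the stage.

Thus stage $j$ ends within $n$ queries with conditional probability at most $1/2$. To end all stages within $t\le nT/4$ queries, this must happen for at least $3T/4$ stages. By the Azuma--Hoeffding inequality, that has probability at most $e^{-T/8}$. The success probability, averaged over the instances and keys, is at most $e^{-2}+1/\tau\le1/2$. Some realization therefore satisfies the claim.
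\end{proof}

\subsection{Proof of Theorem \ref{thm:univ}}

Let $\delta,s$ be as in Theorem \ref{thm:sum}, so that $s\le C\Lambda^2$, and put $n_0=\lceil C_0t/\tau\rceil$. Since $t\ge\sN(\eps)$, no game with noise laws in $\cP$ satisfies either condition of that theorem with $n=n_0$. The model contains the zero noise, and the noiseless game with $h$ uniform on $\{\pm\delta\}$ is $1$-hard. Hence $n_0\ge2$, which gives $n_0\le2C_0t/\tau\le2t$.

Put $n_1=sn_0$. We choose a number of blocks $m$, a block size $k_0$ and a radius $r$.
\begin{itemize}
\item For a joint model, let $m$ be the least power of two with $m\ge200\log(4n_0)$, and put $k_0=\lfloor d/(2m)\rfloor$ and $r=K^{\log_2m}\delta$. Let $\cQ$ be the set of laws of the first $k_0$ coordinates under $\cP$.
\item For a component-wise model, put $m=\lfloor d/(2s)\rfloor$, $k_0=1$ and $r=\delta/\sqrt m$. Let $\cQ$ be as in Assumption \ref{as:noise}.
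\end{itemize}
Since $d\ge C\Lambda^3$, in both cases we have $k_0\ge1$, $s\le d/2$, and
\begin{equation}\label{eq:params}
m\ge200\log(4n_0),\qquad r\sqrt{\lceil d/k_0\rceil}\le\Lambda^C\eps .
\end{equation}
In both cases $\cQ$ is weakly compact. It contains the law of any $k_0$ distinct coordinates of a noise in $\cP$, multiplied by any factor in $[0,1]$.

Let $\mathcal B$ be the closed ball of radius $r$ about zero in $\R^{k_0}$, and define
\[
\mathcal R=\inf_{\widehat h}\ \sup_{h\in\mathcal B,\,Q\in\cQ}\ \E\|\widehat h(h+z_1,\dots,h+z_{n_1})-h\|,
\]
where the $z_i\sim Q$ are independent and $\widehat h$ ranges over continuous maps into $\mathcal B$.

\emph{Step 1: $\mathcal R<0.7r$.} Suppose otherwise. The risk is continuous in $(h,Q)$ on the compact set $\mathcal B\times\cQ$. It is convex in $\widehat h$, and continuous in the uniform norm. By Fact \ref{f:sion}, there is a prior $\pi$ on $\mathcal B\times\cQ$ under which every continuous estimator has average risk at least $0.7r$. The same then holds for every measurable estimator, because continuous maps are dense in $L^1$ and projection onto $\mathcal B$ does not increase the error.

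Let $\omega$ consist of $m$ independent draws $(h_i,Q_i)$ from $\pi$, and take the secret
\[
h=\frac{\delta}{r\sqrt m}\,(h_1,\dots,h_m),\qquad\|h\|\le\delta .
\]
For a joint model, let $P_{\omega,A}$ be the law of $\frac\delta{r\sqrt m}A(z_1,\dots,z_m)$, with independent $z_i\sim Q_i$. This vector is $K^{-\log_2m}$ times a sum of $m$ independent vectors, each the image of a noise in $\cP$ under a contraction. Summing in pairs shows that its law is in $\cP$. For a component-wise model and sparse $A$, a row whose non-zero entry is $A_{li}$ receives noise $A_{li}z$ with a fresh $z\sim Q_i$. A zero row receives no noise. This is a product law in $\cP$. For other matrices, use zero noise.

In both cases, the first $n_0$ observations can be generated from data $\mathcal D_1,\dots,\mathcal D_m$, where $\mathcal D_i$ consists of $n_1$ independent samples of $h_i+z_i$. Each guess is therefore a function of these data and an independent seed. Put
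\[
\varrho_i=\min_{v\in\mathcal B}\E\big[\|v-h_i\|\,\big|\,\mathcal D_i\big]\in[0,2r].
\]
The $\varrho_i$ are independent and have mean at least $0.7r$. By Hoeffding's inequality, their average is at least $0.6r$, except with probability $e^{-m/200}$.

Condition on such data and on the seed, so that the $h_i$ are still independent. Write a guess as $\frac\delta{r\sqrt m}(v_1,\dots,v_m)$. We may assume that $v_i\in\mathcal B$, since projection only reduces the error. By Cauchy--Schwarz, a correct guess has $\frac1m\sum_i\|v_i-h_i\|\le r/2$. By Hoeffding's inequality again, this has conditional probability at most $e^{-m/200}$.

So the first $n_0$ guesses contain a correct one with probability at most $2n_0e^{-m/200}\le1/2$. The game satisfies the first condition of Theorem \ref{thm:sum} in the joint case, and the second in the component-wise case. This is a contradiction.

\emph{Step 2: a global estimator.} Fix an estimator with risk at most $0.7r$, and consider any block of $k_0$ coordinates. Suppose that we know a point $v$ within distance $r'\ge r$ of the unknown location of that block. Subtract $v$ from $n_1$ fresh samples and multiply them by $r/r'$. The location is now in $\mathcal B$ and the noise law is in $\cQ$. Applying the estimator and undoing the transformation gives an error that is at most $2r'$ and has mean at most $0.7r'$. By the triangle inequality and Hoeffding's inequality, the average of $n_2$ independent such estimates is within $0.8r'$ of the location, except with probability $e^{-n_2/200}$.

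A single sample is within $\sigma_{\cP}$ of the whole location with probability at least $11/12$. Starting from it, $O(\Lambda)$ of the above refinements reduce the error in a block to $r$. Cover the coordinates by $\lceil d/k_0\rceil$ blocks and treat them all with the same samples. For $n_2=O(\Lambda)$, all refinements succeed except with total probability $1/12$. By \eqref{eq:params},
\[
\sn(\Lambda^C\eps)\le C\Lambda^2n_1\le C\Lambda^4\,t/\tau,
\]
which is the claim. \qed

\begin{proof}[Proof of Corollary \ref{cor:opt}]
Put $\eps'=\Lambda^{C'}\eps$ and $\tau'=\tau\Lambda^{-2C'}$. If $\tau'\le1/2$, then $\|\nabla f(0)\|\le\sqrt{2L\Delta}\le\eps'$, and one query suffices. Otherwise, for $C'$ large, two runs of Algorithm \ref{alg} at accuracy $\eps'$ use
\[
2\lceil14\tau'\rceil\,\sn(\eps'/2)\le32\tau'\,\sn(\Lambda^C\eps)\le32C\Lambda^{4-2C'}t\le t
\]
queries. Theorem \ref{thm:upper} completes the proof.
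\end{proof}

\subsection{Proofs of Corollaries \ref{cor:pert} and \ref{cor:mix}}

We first prove Lemma \ref{lm:kl}. Bounding mutual information by a logarithmic Sobolev inequality is an idea found in \citet{aras}.

\begin{proof}[Proof of Lemma \ref{lm:kl}]
Fix the seed of the player. Her first $n$ guesses are functions of the first $n-1$ observations $Y$. Let $\Pi_h$ be the law of $Y$ given $h$, with density $\varpi_h$ with respect to a common measure. Apply Fact \ref{f:lsi} to $h\mapsto\sqrt{\varpi_h(y)}$ and integrate over $y$. The inequality $\int(\sqrt{\varpi}-\sqrt{\varpi'})^2\le\mathrm{KL}(\Pi\|\Pi')$ and the chain rule give
\[
\mathrm{I}(h;Y)\le\frac12\sum_i\E\,\mathrm{KL}(\Pi_h\|\Pi_{h^{(i)}})\le\frac{(n-1)I}2\le\frac k{16}.
\]
If $h$ and $Y$ were independent, some guess would be correct with probability at most $ne^{-3k/8}\le e^{-k/4}$, by Fact \ref{f:cube}. Data processing for the indicator of this event bounds its true probability by $(k/16+\log2)/(k/4)\le1/2$.
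\end{proof}

Below we apply the first condition of Theorem \ref{thm:sum} with $k=\lfloor d/2\rfloor$. All values of $n$ and $t$ are polynomial in $\tau$, $\sigma/\eps$ and $d$. Hence \eqref{eq:regime} ensures that $n\le e^{k/8}$ and $d\ge k+s$.

For the fixed noise law $N(0,\varsigma^2I_d)$, reversing one sign of $h$ moves the mean by at most $2\delta/\sqrt k$. Thus Lemma \ref{lm:kl} applies with $I=2\delta^2/\varsigma^2$. For $\varsigma\le\sigma$, every algorithm therefore needs at least
\begin{equation}\label{eq:gauss}
c\,\tau d\varsigma^2/\eps^2
\end{equation}
queries under this i.i.d.\ noise.

\begin{proof}[Proof of Corollary \ref{cor:pert}]
Write $p'=p/(p-1)$.

\emph{Upper bound in Part 1.} Let $\Pi$ be the projection onto the ball of radius $M$. From samples $g_i=h+z_i$, $0\le i\le n$, form
\[
\widehat h=g_0+\frac1n\sum_{i=1}^n\Pi(g_i-g_0).
\]
With probability at least $11/12$ we have $\|z_0\|\le C\sigma$, and we condition on such a $z_0$. Then $g_i-g_0$ has the law of $z_{\rm s}+v$, where $v=z_{\rm a}-z_0$ has mean $h-g_0$ and $L^p$ norm at most $C\sigma$. Since $\E\Pi(z_{\rm s})=0$, the bias equals $\E[\Pi(z_{\rm s}+v)-\Pi(z_{\rm s})-v]$.

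The integrand has norm at most $2\|v\|$. It vanishes unless $\|z_{\rm s}\|+\|v\|>M$, an event of probability at most $C(\sigma/M)^\alpha$. By H\"older's inequality, the bias is at most $C\sigma(\sigma/M)^{\alpha/p'}$. The variance is at most $CM^{2-\alpha}\sigma^\alpha/n$. Taking $M=C\sigma(\sigma/\eps)^{p'/\alpha}$ and applying Chebyshev's inequality gives $\sn(\eps)\le C(\sigma/\eps)^\gamma$. Now apply Theorem \ref{thm:upper}.

\emph{Lower bound in Part 1.} Put $\vartheta=(2\delta/\sigma)^{p'}\le1/2$ and $R=\sigma\vartheta^{-1/\alpha}$. Let $B\sim\mathrm{Bernoulli}(\vartheta)$ and $G\sim N(0,I_k/k)$ be independent. For $h$ as in Lemma \ref{lm:kl}, use the noise
\[
z_{\rm s}=BR\,AG,\qquad z_{\rm a}=(B/\vartheta-1)\,Ah .
\]
Then $z_{\rm s}$ is symmetric with $\E\|z_{\rm s}\|^\alpha\le\vartheta R^\alpha=\sigma^\alpha$. The vector $z_{\rm a}$ has mean zero and $L^p$ norm at most $2\delta\vartheta^{-1/p'}=\sigma$. The observation is $a+AB(h/\vartheta+RG)$. By data processing, reversing one sign of $h$ gives a divergence of at most $2\delta^2/(\vartheta R^2)$. By Lemma \ref{lm:kl}, the game is $n$-hard for some
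\[
n\ge\vartheta R^2/(16\delta^2)\ge c(\sigma/\eps)^\gamma,
\]
and Theorem \ref{thm:sum} gives the claim.

\emph{Lower bound in Part 2.} The law $N(0,\sigma^2I_d/d)$ is in $\cP$, so \eqref{eq:gauss} gives the first term. For the second, use the game above with $k=d$, $\delta=2\eps$ and $A=I_d$, and the cost
\begin{equation}\label{eq:quad}
f(x)=\tfrac L2\|x\|^2+\ip hx .
\end{equation}
Its gap is $2\eps^2/L\le\Delta$, and the noise is i.i.d. A query $x$ solves \eqref{eq:problem} exactly when $-Lx$ is a correct guess.

\emph{Upper bound in Part 2.} We use the symmetrization of \citet{symm}, but estimate the reference gradient only once. With $C(\sigma/\eps)^\gamma$ queries, obtain a vector that is within $\eps/4$ of $\nabla f(0)$ with probability at least $5/6$.

At an iterate $x$, subtract a fresh response at $0$ from each response at $x$. The differences have location $\nabla f(x)-\nabla f(0)$ and symmetric noise, whose norm is at most $\sigma'=C\sigma$ with probability at least $3/4$. Given $n$ differences, minimize their average radial Huber loss with threshold $2\sigma'$. This function is convex. It is $\frac12$-strongly convex within distance $\sigma'$ of the location whenever half of the noise vectors have norm at most $\sigma'$. By symmetry, its gradient at the location has second moment at most $4\sigma'^2/n$. So $n=O(\sigma^2/\eps^2)$ gives error at most $\eps/4$ with probability at least $5/6$.

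Adding the reference vector yields the gradient estimate needed in the proof of Theorem \ref{thm:upper}. Three runs succeed with probability at least $\frac56\cdot\frac78>\frac23$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:mix}]
The law $N(0,\sigma^2I_d)$ is in $\cP$, so \eqref{eq:gauss} gives the lower bound in Part 1.

For the upper bound, add an independent $N(0,\sigma^2I_d)$ vector to each sample. Under the smoothed $P_1$, every unit projection is symmetric and has density at least $1/(40\sigma)$ on $[-\sigma,\sigma]$. Thus the smoothed noise $z'$ satisfies
\[
\Prob\big(\ip v{z'}>\eps/2\big)\le\frac12-\frac\eps{80\sigma}+\lambda\le\frac12-\frac\eps{160\sigma}
\]
for every unit $v$. By Fact \ref{f:vc}, with $Cd\sigma^2/\eps^2$ samples and probability at least $5/6$, the sample median in every direction $v$ is within $\eps/2$ of $\ip vh$. Among the points with this property, which form a closed convex set, output the one of least norm. It is within $\eps$ of $h$. Applying this at accuracy $\eps/2$ in Theorem \ref{thm:upper} proves Part 1.

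For Part 2, take the cost \eqref{eq:quad}, with $h$ uniform on $\{\pm2\eps/\sqrt d\}^d$, and the noise law $P=N(-h,\sigma^2I_d)$. The total variation distance between $P$ and its reflection is at most $\|h\|/\sigma\le\lambda$. Let $P_1$ be their pointwise minimum, normalized to have mass one. Then $P_1$ is symmetric, $P\ge(1-\lambda)P_1$, and
\[
P_1(|\ip vz|>\sigma)\le\frac{0.32+\lambda}{1-\lambda}\le\frac12 .
\]
Hence $P\in\cP$. The response at $x$ has law $N(Lx,\sigma^2I_d)$ and carries no information about $h$. By Fact \ref{f:cube}, each query succeeds with probability at most $e^{-3d/8}$, and a union bound completes the proof.
\end{proof}

\end{document}
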